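\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Noise--Restart Trade-Off for Damped Off-Policy Evaluation on Discrete-Time Linear Systems with One Unstable Pole}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damping coefficients allow off-policy policy iteration to start without a stabilizing gain and to work from a single exact data record. This paper asks how many records are needed when the data are noisy. The plant has $n$ states and one unstable pole of modulus $\rho$. It is probed in open loop with unit Gaussian dither and disturbed by Gaussian noise of size $\sigma$. First, we construct spurious $\mathcal{Q}$-functions that assign no cost to the unstable mode and whose Bellman residuals do not grow with it. Then, for large $n$ and polynomially bounded problem data, gains and sample sizes, we show that $J$ records tolerate noise of size at most $\mathrm{poly}(n)\rho^{-n^2/(25J)}$. Above this level, the learned $\mathcal{Q}$-function of a stabilizing gain is, with high probability, indefinite or very large. This holds for every monotone loss of the Bellman residuals, including data-dependent weights, and for unweighted least-squares temporal difference learning. Finally, for bounded controllability index and polynomially small or smaller noise, we give a matching upper bound. Accurate policy evaluation by these methods takes $\Theta(1+n^2/\log_\rho(1/\sigma))$ records, whereas identification needs one record of length $O(n)$.
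\end{abstract}

\section{Introduction}
\subsection{Background}
Policy iteration (PI) solves the discrete-time linear quadratic regulator (LQR) problem by alternating a Lyapunov equation with a gain update \cite{hewer}. In off-policy versions, the Lyapunov equation is replaced by a regression on recorded transitions, with one scalar Bellman equation for each transition. The classical iteration has to be started from a stabilizing gain.

Li and Dong \cite{li} remove this requirement by multiplying the plant matrices by a damping coefficient $\gamma$. The zero gain stabilizes the artificial system $(\gamma A,\gamma B)$ when $\gamma$ is small, and $\gamma$ is raised after each improvement. Their two data-based algorithms record the plant once and use that record for all gains and damping coefficients. Related constructions appear in \cite{lamperski,perdomo,pang}.

\subsection{Motivation}
The damping coefficient acts on the Bellman equation, but the data still come from the unstable plant. Moreover, the rank condition of \cite{li} requires more than $n^2/2$ transitions. During this time an unstable mode of modulus $\rho$ grows by a factor $\rho^{n^2/2}$.

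This growth is harmless for the exact data assumed in \cite{li}. With noise, one might hope to compensate for it by normalizing the equations, using a robust loss, discarding bad samples or recording for longer. Otherwise the plant must be brought back near the origin and recorded again, which is expensive when no stabilizing controller is known. We therefore ask how many restarts are unavoidable at a given noise level.

\subsection{Related Work}
Robustness of PI to small evaluation errors is proved in \cite{pangjiang}. Finite-sample guarantees for PI with least-squares temporal difference learning (LSTD) are given in \cite{krauth}, where a stabilizing gain is used to generate the data. For stable closed loops, Tu and Recht \cite{tu} show that LSTD can need a factor of order $n$ more samples than a model-based estimator. It is classical that least squares on Bellman residuals is biased under noise and that LSTD corrects this by instrumental variables \cite{bradtke}. The obstruction found here applies to both estimators.

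The closest result in spirit is that of Zeng, Bako and Ozay \cite{zeng}. They show that a semidefinite program for direct data-driven LQR returns the zero gain under arbitrarily small noise, because the noise creates a spurious feasible point. Our argument also uses a spurious solution. Their program, however, is discontinuous at zero noise whether or not the plant is stable. The regressions studied here are continuous at zero noise, and the problem is to find the noise level at which they break down.

Identification from unstable trajectories is analyzed in \cite{sarkar}. The $\mathcal{Q}$-learning method of Lopez, Alsalti and M\"uller \cite{lopez} uses products between different transitions and lies outside the class considered here. We know of no earlier lower bound on the number of restarts for off-policy evaluation in LQR.

\subsection{Contribution}
All results concern plants with one unstable pole, probed in open loop under Gaussian dither and noise. They hold with high probability, uniformly over gains and damping coefficients of bounded size.
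\begin{enumerate}
\item On long records, the least-squares step of \cite{li} returns an indefinite $\mathcal{Q}$-function for every stabilizing gain of bounded cost. With one input, the next improvement step returns a gain that is not stabilizing (Theorem~\ref{th1} and Lemma~\ref{lem1}).
\item For large $n$, no reweighting and no monotone loss raises the noise tolerance of $J$ records above $\rho^{-n^2/(25J)}$, up to a polynomial in the problem data and the sample size. The same holds for unweighted LSTD (Theorem~\ref{th2}).
\item For bounded controllability index, the order $n^2/J$ of this exponent is attained by ordinary least squares. This determines the number of records up to a constant factor when the noise is small (Theorem~\ref{th3} and Corollary~\ref{cor}).
\end{enumerate}
In particular, on one record of a well-conditioned plant, the noise tolerances of these methods and of identification can differ by a factor $e^{\Theta(n^2)}$.

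\subsection{Organization}
Section~\ref{s2} states the problem and defines the estimators. Section~\ref{s3} constructs the spurious $\mathcal{Q}$-functions. Sections~\ref{s4} and~\ref{s5} prove the lower and upper bounds. Section~\ref{s6} works out an example, and Section~\ref{s7} concludes.

\subsection{Notation}
$\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order. The column obtained by stacking $x$ and $u$ is written $(x,u)$. The first coordinate vector is $e_1$, and $\lambda_{\min}$ is the least eigenvalue. The letter $C$ denotes an absolute constant, which may change between occurrences.

\section{Formulation and Preliminaries}\label{s2}
\subsection{System and Problem Description}
The plant is
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $n\ge2$ states and $m\le n$ inputs. The cost weights are $Q\succ0$ and $R\succ0$. Put
\[
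M=[A\ \ B],\quad \bar Q=\diag(Q,R),\quad d=n+m,\quad D=\tfrac12d(d+1),\quad q=2n+m\le3n .
\]

\begin{assumption}\label{a1}
Counted with multiplicity, $A$ has exactly one eigenvalue $\lambda$ outside the closed unit disc.
\end{assumption}

This eigenvalue is real. Let $\rho=|\lambda|$, and let $v$ be a unit eigenvector. After an orthogonal change of coordinates,
\[
v=e_1,\qquad A=\begin{bmatrix}\lambda&*\\0&\bar A\end{bmatrix},\qquad x=(s,\bar x),\quad s\in\mathbb R,\ \bar x\in\mathbb R^{n-1}.
\]

\begin{assumption}\label{a2}
The data consist of $J$ records of \eqref{sys}, each with transitions at times $k=0,\dots,N-1$. All initial states, inputs and disturbances are independent and Gaussian. Their covariances are $\sigma^2I$, $I$ and $\sigma^2I$, respectively, where $0<\sigma\le1$. The disturbances have mean zero.
\end{assumption}

The input means are free, so a deterministic probing signal such as a sum of sinusoids may be added to the dither. We index the $JN$ transitions, also called samples, by $i$. Sample $i$ has time $k(i)$, state--input vector $z_i=(x_i,u_i)$ and next state $x_{i+1}$ in the same record.

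One parameter collects the quantities that enter our bounds polynomially. Let $\kappa$ be any number such that
\begin{equation}\label{kappa}
\kappa\ge\max\Big\{n,\ JN,\ \|M\|,\ \frac1{\rho-1},\ \|\bar Q\|,\ \|\bar Q^{-1}\|,\ \max_{k\le N}\|\bar A^k\|\Big\}
\end{equation}
and the mean of each initial state and each input has norm at most $\kappa$. We write $a\lesssim b$ if $a\le\kappa^Cb$. Note that $\rho\le\kappa$, and that no relation between $\kappa$ and $\sigma$ is imposed. Throughout, the damping coefficient satisfies $\kappa^{-1}\le\gamma\le\kappa$.

{\it Objective:} Determine how large $J$ must be, in terms of $n$, $\rho$ and $\sigma$, for off-policy evaluation of a stabilizing gain to be accurate.

\subsection{Damped Off-Policy Evaluation}
For a gain $K$ and a symmetric $d\times d$ matrix $H$ with blocks $H_{xx},H_{xu},H_{ux},H_{uu}$, define
\[
P(H)=\begin{bmatrix}I\\-K\end{bmatrix}^TH\begin{bmatrix}I\\-K\end{bmatrix}.
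\]
If $\gamma(A-BK)$ is Schur, the true $\mathcal{Q}$-function matrix $H_{K,\gamma}\succeq\bar Q$ is the unique solution of
\begin{equation}\label{lyap}
H=\bar Q+\gamma^2M^TP(H)M .
\end{equation}
Existence of a positive definite solution is the stability criterion of \cite[Lemma 4]{li}. The improved gain is $K^+=H_{uu}^{-1}H_{ux}$. For a stabilizing $K$, its cost matrix is $P_K=P(H_{K,1})$. The optimal gain is $K^*$, and $H^*=H_{K^*,1}$.

The Bellman residual of sample $i$ is the affine function
\begin{equation}\label{res}
r_i(H)=z_i^T(H-\bar Q)z_i-\gamma^2x_{i+1}^TP(H)x_{i+1}.
\end{equation}
The \emph{least-squares fit} minimizes $\sum_ir_i(H)^2$. This is the evaluation step of \cite[Algorithm 2]{li}. In \cite[Algorithm 1]{li} the unknowns are $P(H)$, $\gamma^{-2}H_{xu}$ and $\gamma^{-2}(H_{uu}-R)$, and the residual is $-\gamma^{-2}r_i(H)$. Hence the two evaluation steps agree on noisy data as well.

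\begin{definition}\label{def}
A symmetric $H$ is a \emph{Bellman fit} at $(K,\gamma)$ if no symmetric $H'\ne H$ satisfies $|r_i(H')|\le|r_i(H)|$ for all $i$. It is an \emph{LSTD solution} if $\sum_ir_i(H)z_iz_i^T=0$. When speaking of LSTD solutions we always assume $JN\ge D$, which is necessary for uniqueness.
\end{definition}

\begin{remark}
Take any loss that is a nondecreasing function of the numbers $|r_i(H)|$. Each of its strict local minimizers is a Bellman fit, because otherwise no $|r_i|$ would exceed $|r_i(H)|$ on the segment from $H$ to $H'$. This covers unique minimizers of weighted least squares and of the Huber, $\ell_1$ and minimax losses, on any subset of the samples. The loss and the weights may be chosen after seeing the data, even with knowledge of the plant and the noise.
\end{remark}

\section{$\mathcal{Q}$-Functions That Ignore the Unstable Mode}\label{s3}
Let $\hat v=(v,0)\in\mathbb R^d$, and define
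\[
\mathcal K=\{K:\ \|K\|\le\kappa,\ \|Kv\|\ge\kappa^{-3}\},\qquad
E(H)=\|(H-\bar Q)\hat v\|+\|P(H)v\| .
\]
A matrix with $E(H)=0$ assigns no future cost to the unstable mode. The next lemma describes what happens when $E(H)$ is small.

\begin{lemma}\label{lem1}
Every stabilizing gain with $\|P_K\|\le\kappa$ belongs to $\mathcal K$. If $K\in\mathcal K$ and $E(H)\le\kappa^{-8}$, then the following hold.
\begin{enumerate}
\item $H$ is indefinite, and $H_{uu}$ has a negative eigenvalue.
\item $\|H_{uu}K-H_{ux}\|\ge1/(3\kappa^2)$. Thus $K$ is not a fixed point of policy improvement.
\item If $m=1$, then $|K^+v|\le2\kappa^3E(H)$, so $K^+\notin\mathcal K$. If also $\kappa\ge(2\|A\|/(\rho-1))^n$, then $K^+$ is not stabilizing.
\end{enumerate}
\end{lemma}

{\it Proof.}
Let $F=A-BK$ be Schur with $\|P_K\|\le\kappa$. Since $K^TRK\preceq P_K$ and $(F^k)^TQF^k\preceq P_K$, we have $\|K\|\le\kappa$ and $\|F^k\|\le\kappa$. The Neumann series gives $\|(\lambda I-F)^{-1}\|\le\kappa/(\rho-1)\le\kappa^2$. Now $(\lambda I-F)v=BKv$ implies $\|Kv\|\ge\kappa^{-3}$.

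Next let $K\in\mathcal K$, $a=Kv$ and $(f_x,f_u)=(H-\bar Q)\hat v$, so that $f_u=H_{ux}v$. Expanding $v^TP(H)v$ gives
\begin{equation}\label{neg}
a^TH_{uu}a=-v^TQv+v^TP(H)v-v^Tf_x+2a^Tf_u\le-\frac1\kappa+3\kappa E(H)\le-\frac1{2\kappa}.
\end{equation}
Also $\hat v^TH\hat v\ge\kappa^{-1}-E(H)>0$, which proves 1). By \eqref{neg}, $\|H_{uu}a\|\ge1/(2\kappa^2)$. Together with $\|f_u\|\le\kappa^{-8}$, this proves 2).

If $m=1$, then \eqref{neg} gives $|H_{uu}|\ge1/(2\kappa^3)$, and so $|K^+v|\le2\kappa^3E(H)<\kappa^{-3}$. The columns of $\mathrm{adj}(\lambda I-A)$ are multiples of $v$, and its norm is at most $(2\|A\|)^{n-1}$. Under the additional condition on $\kappa$,
\[
|\det(\lambda I-A+BK^+)|=|K^+\mathrm{adj}(\lambda I-A)B|\le\kappa^{-2}(2\|A\|)^{n-1}<(\rho-1)^n .
\]
Hence $A-BK^+$ has an eigenvalue at distance less than $\rho-1$ from $\lambda$. $\Box$

\begin{lemma}\label{lem2}
Let $K\in\mathcal K$ and $a=Kv$. Define the linear map
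\[
\Pi(x,u)=x-v\,\frac{a^T(u+Kx)}{\|a\|^2},
\]
and put $c_i=(\Pi z_i)^T(Q+K^TRK)\Pi z_i$. For a symmetric $(n-1)\times(n-1)$ matrix $W$, let
\[
H^W=\bar Q-\Pi^T(Q+K^TRK)\Pi+\diag(0,W,0),
\]
where $W$ acts on the coordinates $\bar x$. Then $E(H^W)=0$ and
\begin{equation}\label{blind}
r_i(H^W)=\bar x_i^TW\bar x_i-\gamma^2\bar x_{i+1}^TW\bar x_{i+1}-c_i,\qquad 0\le c_i\lesssim\|(\bar x_i,u_i)\|^2 .
\end{equation}
\end{lemma}

{\it Proof.}
We have $\Pi\hat v=0$ and $\Pi(x,-Kx)=x$. Therefore $(H^W-\bar Q)\hat v=0$ and $P(H^W)=\diag(0,W)$. This gives $E(H^W)=0$, and substitution in \eqref{res} gives the formula. Finally, $\Pi z_i=\Pi(0,\bar x_i,u_i)$ and $\|\Pi\|\lesssim1$. $\Box$

\begin{remark}
The growing coordinate $s_i$ is absent from \eqref{blind}. In contrast, the residual of the true matrix contains the term $-2\gamma^2\lambda s_iw_i^TP(H_{K,\gamma})v$. Thus $H^W$ fits typical late samples better than the truth does. Its $n(n-1)/2$ free parameters will be used to fit the early samples exactly.
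\end{remark}

\section{Failure of Off-Policy Evaluation with Few Records}\label{s4}
\subsection{Properties of the Data}
Call an event \emph{likely} if its probability is at least $1-\kappa^{-4}$. Each theorem below uses at most eight likely events, whose intersection has probability at least $1-\kappa^{-1}$. None of these events depends on $K$, $\gamma$ or $H$. Write
\begin{equation}\label{omega}
\omega_i=(x_i,u_i,x_{i+1})=s_i\zeta+y_i\in\mathbb R^q,\qquad \zeta=(\hat v,\lambda v).
\end{equation}

\begin{lemma}\label{lem3}
The vector of all recorded states and inputs is Gaussian, with covariance at least $\theta^2I$ for $\theta=\sigma/(2\kappa)$. On the intersection of two likely events, all samples satisfy
\begin{equation}\label{size}
\|y_i\|\lesssim1,\qquad \|w_i\|\lesssim\sigma,\qquad \sigma\rho^{k(i)}\lesssim|s_i|\lesssim\rho^{k(i)} .
\end{equation}
\end{lemma}

{\it Proof.}
Consider the linear map that keeps the initial states and the inputs, and replaces each $x_{i+1}$ by $w_i=x_{i+1}-Mz_i$. It is invertible and has norm at most $1+\|M\|\le2\kappa$. The image of the data has covariance at least $\sigma^2I$. This proves the first claim.

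We have $y_i=(z_i',Mz_i'+w_i)$ with $z_i'=(0,\bar x_i,u_i)$. The recursion for $\bar x$ has transition matrix $\bar A$ and does not involve $s$, so $\mathbb E\|y_i\|\lesssim1$ by \eqref{kappa}. Apply Markov's inequality to the sum of all $\|y_i\|$, all $\|w_i\|/\sigma$ and the norms of the initial states. Since $s_{i+1}-\lambda s_i$ is an entry of $y_i$, this gives all the upper bounds in \eqref{size}.

The initial state alone contributes at least $\sigma^2\rho^{2k(i)}$ to the variance of $s_i$. Hence $|s_i|\le\kappa^{-5}\sigma\rho^{k(i)}$ has probability at most $\kappa^{-5}$. A union bound finishes the proof. $\Box$

The next lemma is a form of the robust linear independence of perturbed tensors known from smoothed analysis \cite{anari,bhaskara}. We include a short proof, by a triangular construction similar to that of \cite{anari}, because we need an explicit tail.

\begin{lemma}\label{lem4}
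Let $\xi_1,\dots,\xi_L\in\mathbb R^\nu$ be jointly Gaussian, with arbitrary means and joint covariance at least $\vartheta^2I$. Let $1\le j_0\le\nu$, $L\le j_0(j_0+1)/2$ and $0<\eta<1$. With probability at least $1-L\eta^{\nu-j_0+1}$, for every $p\in\mathbb R^L$ there is a symmetric $W$ such that
\[
\xi_l^TW\xi_l=p_l\quad(1\le l\le L),\qquad \|W\|\le2(\vartheta\eta)^{-2}\sum_l|p_l| .
\]
If $L=\nu(\nu+1)/2$, then on this event every symmetric $W$ satisfies $\|W\|\le2(\vartheta\eta)^{-2}\sum_l|\xi_l^TW\xi_l|$.
\end{lemma}

{\it Proof.} See Appendix~\ref{appA}. $\Box$

\begin{lemma}\label{lem5}
On a likely event, every $g\in\mathbb R^q$ and every set $S$ of at least $4q$ samples satisfy
\[
\|g\|\lesssim\sigma^{-1}\max_{i\in S}|g^T\omega_i| .
\]
\end{lemma}

{\it Proof.} See Appendix~\ref{appB}. $\Box$

In the rest of this section we work on the events of Lemmas~\ref{lem3} and~\ref{lem5}, and write $h=1+\|H\|$. The residual is a quadratic form in $\omega_i$:
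\begin{equation}\label{Omega}
r_i(H)=\omega_i^T\Omega\omega_i,\qquad \Omega=\diag\big(H-\bar Q,\,-\gamma^2P(H)\big).
\end{equation}

\begin{lemma}\label{lem6}
Let $\|K\|\le\kappa$. For every symmetric $H$ there is $g\in\mathbb R^q$ such that
\begin{equation}\label{lin}
E(H)\lesssim\|g\|,\qquad |r_i(H)-s_i\,g^T\omega_i|\lesssim h\quad\text{for all }i .
\end{equation}
Consequently, if $|r_i(H)|\le b$ for $4q$ samples with $k(i)\ge T$, then
\begin{equation}\label{late}
E(H)\lesssim\sigma^{-2}\rho^{-T}(b+h).
\end{equation}
\end{lemma}

{\it Proof.}
Take $g=2\Omega\zeta-(\zeta^T\Omega\zeta)e_1$. Since $e_1^T\omega_i=s_i$, equations \eqref{omega} and \eqref{Omega} give
\[
r_i(H)=s_i\,g^T\omega_i+y_i^T\Omega y_i ,
\]
and $|y_i^T\Omega y_i|\lesssim h$. Since $e_1^T\zeta=1$, we have $g^T\zeta=\zeta^T\Omega\zeta$. Thus $2\Omega\zeta=g+(g^T\zeta)e_1$, and $\|\Omega\zeta\|\lesssim\|g\|$. Moreover,
\[
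\Omega\zeta=\big((H-\bar Q)\hat v,\ -\gamma^2\lambda P(H)v\big),
\]
so $E(H)\lesssim\|g\|$. On the $4q$ given samples, \eqref{size} yields $|g^T\omega_i|\lesssim\sigma^{-1}\rho^{-T}(b+h)$. Lemma~\ref{lem5} then gives \eqref{late}. $\Box$

\subsection{The Least-Squares Fit}
\begin{theorem}\label{th1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $JN\ge q(q+1)$ and $N\ge4q$. With probability at least $1-\kappa^{-1}$, for all $K\in\mathcal K$ and $\gamma\in[\kappa^{-1},\kappa]$, the least-squares fit $H$ is unique and
\[
E(H)\le\kappa^C\sigma^{-4}\rho^{4q-N}.
\]
\end{theorem}

{\it Proof.}
Choose $q(q+1)/2$ samples with even times. Their vectors $\omega_i$ are disjoint subvectors of the data. By Lemma~\ref{lem3}, and Lemma~\ref{lem4} with $\nu=j_0=q$ and $\eta=\kappa^{-5}$, it is likely that
\begin{equation}\label{inj}
\|\Omega'\|\lesssim\sigma^{-2}\max_i|\omega_i^T\Omega'\omega_i|\quad\text{for all symmetric }\Omega' .
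\end{equation}
Then $H\mapsto(r_i(H))_i$ is injective, so the fit is unique.

Comparison with $H^W$ for $W=0$ gives $\sum_ir_i(H)^2\le\sum_ic_i^2\lesssim1$. By \eqref{Omega} and \eqref{inj}, $h\lesssim\sigma^{-2}$. Now apply \eqref{late} to the last $4q$ samples of one record. $\Box$

\begin{remark}
Fix the plant, $J$, a bound on the means and any $\sigma>0$, and let $N$ grow. Then $\kappa$ can be taken polynomial in $N$, so Lemma~\ref{lem1} applies with probability tending to one. The criterion $H\succ0$ rejects every stabilizing gain with $\|P_K\|\le\kappa$, and none of these gains is a fixed point of the iteration. With one input, each of them, including $K^*$, is replaced by a gain that is not stabilizing.
\end{remark}

\subsection{Arbitrary Losses and LSTD}
Unweighted least squares is dominated by the largest samples, so Theorem~\ref{th1} might appear to be a matter of scaling. The next theorem limits what any scaling can achieve.

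\begin{theorem}\label{th2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $n\ge240$. With probability at least $1-\kappa^{-1}$, for all $K\in\mathcal K$ and $\gamma\in[\kappa^{-1},\kappa]$, every Bellman fit and every LSTD solution $H$ satisfies
\begin{equation}\label{main}
E(H)\le\varepsilon\,(1+\|H\|),\qquad \varepsilon=\kappa^C\sigma^{-5}\rho^{-n^2/(5J)} .
\end{equation}
In particular, either $1+\|H\|>\kappa^{-8}/\varepsilon$, or conclusions 1)--3) of Lemma~\ref{lem1} hold.
\end{theorem}

{\it Proof.}
Put $T=\lfloor n^2/(4J)\rfloor$, and let $S_0$ be the set of samples with $k(i)\le T-2$.

{\it Step 1: Interpolation.}
Consider the following deterministic family of sets of recorded states.
\begin{itemize}
\item For each set $S_1$ of fewer than $4q$ samples, the states $x_i,x_{i+1}$ with $i\in S_0\cup S_1$, each counted once.
\item The states $x_i$ of the samples with $k(i)\ge N-T$.
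\end{itemize}
There are at most $2\kappa^{12n}$ sets. Each has at most $n^2/4+24n\le0.35n^2$ elements.

Apply Lemma~\ref{lem4} to the vectors $\bar x$ of each set, with $\nu=n-1$, $j_0=\lceil0.9n\rceil$, $\vartheta=\theta$ and $\eta=\kappa^{-156}$. Here $j_0(j_0+1)/2\ge0.4n^2$ and $\nu-j_0+1=\lfloor n/10\rfloor\ge n/12$. The total failure probability is at most
\[
2\kappa^{12n}\cdot\kappa^2\cdot\kappa^{-13n}\le\kappa^{-4}.
\]
On the complementary event, on any set of the family, any values $p_i$ with $|p_i|\lesssim1$ are attained as $\bar x_i^TW\bar x_i$ with $\|W\|\lesssim\sigma^{-2}$.

{\it Step 2: Competitors.}
Fix $K$, $\gamma$ and a set $S_1$ of fewer than $4q$ samples. We solve
\begin{equation}\label{rec}
p_i-\gamma^2p_{i+1}=c_i,\qquad i\in S_0\cup S_1 .
\end{equation}
Split $S_0\cup S_1$ into maximal runs of consecutive samples within a record. Different runs involve disjoint sets of states. If $\gamma\le1$, set $p=0$ at the last state of each run and solve backward. If $\gamma>1$, set $p=0$ at the first state and solve forward. In both cases all the values are bounded in modulus by $\sum_ic_i\lesssim1$.

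Let $W$ interpolate these values as in Step 1. By \eqref{blind} and \eqref{size},
\begin{equation}\label{comp}
r_i(H^W)=0\quad(i\in S_0\cup S_1),\qquad |r_i(H^W)|\le b:=\kappa^{C_1}\sigma^{-2}\quad(\text{all }i).
\end{equation}
The constant $C_1$ is absolute. In particular, $b$ does not depend on $S_1$.

{\it Step 3: Bellman fits.}
Let $H$ be a Bellman fit, and put
\[
S_1=\{i\notin S_0:\ |r_i(H)|\le b\}.
\]
Suppose first that $|S_1|\ge4q$. These samples have times at least $T-1$, so \eqref{late} gives $E(H)\lesssim\sigma^{-4}\rho^{-T}h$. This implies \eqref{main}.

Suppose next that $|S_1|<4q$. The matrix in \eqref{comp} then satisfies $|r_i(H^W)|\le|r_i(H)|$ for every $i$. By Definition~\ref{def}, $H=H^W$, and hence $E(H)=0$.

{\it Step 4: LSTD solutions.}
Let $H$ be an LSTD solution. Since $JN\ge D$, we have $N>T$. Put $t=\lceil4q/J\rceil$. For $n\ge240$,
\[
T-t\ge\frac{n^2/4-12n}{J}-2\ge\frac{n^2}{5J}-2 .
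\]
It therefore suffices to prove
\begin{equation}\label{goal}
E(H)\lesssim\sigma^{-5}\rho^{t-T}h .
\end{equation}
Since always $E(H)\lesssim h$, we may assume $t\le T$.

Take $g$ from Lemma~\ref{lem6}. Let $\mu$ be the maximum of $|g^T\omega_i|$ over the samples with $k(i)\ge N-t$. There are at least $4q$ of them, so $\|g\|\lesssim\mu/\sigma$. Use the identity
\[
g^T\omega_i=s_i\,g^T\zeta+g^Ty_i .
\]
At a sample with time $N-1$, it gives $|g^T\zeta|\lesssim\mu\sigma^{-2}\rho^{-N}$. It then gives $|g^T\omega_i|\lesssim\mu\sigma^{-2}$ for every $i$. By \eqref{lin},
\begin{equation}\label{early}
|r_i(H)|\lesssim\sigma^{-2}\rho^{N-T}\mu+h\qquad\text{if }k(i)<N-T .
\end{equation}

By Step 1, choose $W$ with $\|W\|\lesssim\sigma^{-2}$ and $\bar x_i^TW\bar x_i=\mathrm{sign}\,r_i(H)$ whenever $k(i)\ge N-T$. The LSTD equations imply $\sum_ir_i(H)\,\bar x_i^TW\bar x_i=0$. Hence
\[
\sum_{k(i)\ge N-T}|r_i(H)|\lesssim\sigma^{-2}\max_{k(i)<N-T}|r_i(H)| .
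\]
Combine this with \eqref{early}, and with \eqref{lin} at the sample attaining $\mu$. The result is
\[
\sigma\rho^{N-t}\mu\lesssim\sigma^{-4}\rho^{N-T}\mu+\sigma^{-2}h .
\]
If the first term on the right is the larger one, then $1\lesssim\sigma^{-5}\rho^{t-T}$, and \eqref{goal} follows from $E(H)\lesssim h$. Otherwise $E(H)\lesssim\mu/\sigma\lesssim\sigma^{-4}\rho^{t-N}h$, which also gives \eqref{goal}. $\Box$

\begin{remark}
The record length enters \eqref{main} only through $\kappa$. For $J=1$ and a small absolute $c>0$, the theorem therefore remains informative when $N$, $1/\sigma$ and the other quantities in \eqref{kappa} are as large as $\rho^{cn^2}$. The constant $C$ is large and has not been optimized, so Theorem~\ref{th2} should be read as a statement about growth in $n$. Theorem~\ref{th1} applies for every $n\ge2$.
\end{remark}

\section{Accurate Evaluation with Sufficiently Many Records}\label{s5}
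For an upper bound, the dither must reach the whole state.

\begin{assumption}\label{a3}
For some integer $\ell\ge1$, $\ \sum_{k=0}^{\ell-1}A^kBB^T(A^k)^T\succeq\kappa^{-1}I$ and $\|A^\ell\|\le\kappa$.
\end{assumption}

Call $(K,\gamma)$ \emph{admissible} if $\gamma\in[\kappa^{-1},\kappa]$, $\gamma(A-BK)$ is Schur, $\|K\|\le\kappa$ and $\|H_{K,\gamma}\|\le\kappa$. Part 2) of the next theorem is an elementary identification bound, included for comparison.

\begin{theorem}\label{th3}
Let Assumptions~\ref{a1}--\ref{a3} hold. For a sufficiently large absolute $C$, each of the following holds with probability at least $1-\kappa^{-1}$, simultaneously for all admissible $(K,\gamma)$.
\begin{enumerate}
\item If $J\lfloor N/(\ell+1)\rfloor\ge D$ and $\kappa^C\sigma\rho^N\le1$, then the least-squares fit is unique and $\|H-H_{K,\gamma}\|\le\kappa^C\sigma\rho^N$.
\item Suppose $J\lfloor N/(\ell+1)\rfloor\ge d$ and $\kappa^C\sigma\le1$. Let $\hat M$ minimize $\sum_i\|x_{i+1}-\hat Mz_i\|^2$. Then \eqref{lyap} with $\hat M$ in place of $M$ has a unique solution $\hat H$, and $\|\hat H-H_{K,\gamma}\|\le\kappa^C\sigma$.
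\end{enumerate}
\end{theorem}

{\it Proof.}
We work on the events of Lemma~\ref{lem3}. Select the samples at times $\ell,\,2\ell+1,\,3\ell+2,\dots$ in each record. For a selected time $k$,
\[
z_{k+\ell+1}=(A^\ell Mz_k,\,0)+\chi_k .
\]
The vectors $z_\ell$ and $\chi_k$ of all records are independent and Gaussian. By Assumption~\ref{a3}, each has covariance at least $\kappa^{-1}I$. As in Lemma~\ref{lem3}, the selected vectors $z_i$ have joint covariance at least $\vartheta^2I$, where $\vartheta^2=\kappa^{-1}(1+\kappa^2)^{-2}$. This bound does not involve $\sigma$.

Define $\mathcal L(\Delta)=\Delta-\gamma^2M^TP(\Delta)M$. For admissible $(K,\gamma)$, the inverse $\mathcal L^{-1}$ is given by its Neumann series and preserves the semidefinite order. Since $I\preceq\kappa\bar Q$,
\begin{equation}\label{Linv}
\|\mathcal L^{-1}(G)\|\le\|\mathcal L^{-1}(I)\|\,\|G\|\le\kappa\|H_{K,\gamma}\|\,\|G\|\le\kappa^2\|G\|
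\end{equation}
for all symmetric $G$.

For 1), apply Lemma~\ref{lem4} to $D$ selected samples, with $\nu=j_0=d$ and $\eta=\kappa^{-5}$. It is likely that $\|G\|\lesssim\max_i|z_i^TGz_i|$ for all symmetric $G$. We have
\[
r_i(H)=z_i^T\mathcal L(H-H_{K,\gamma})z_i-\psi_i(H),\qquad \psi_i(H)=\gamma^2w_i^TP(H)(2Mz_i+w_i).
\]
The map $\psi_i$ is linear, and $|\psi_i(H)|\lesssim\sigma\rho^N\|H\|$ by \eqref{size}. Let $\Theta$ be the linear part of $H\mapsto r(H)=(r_i(H))_i$. By \eqref{Linv}, for an absolute $C_2$,
\[
\|\Theta\Delta\|\ge(\kappa^{-C_2}-\kappa^{C_2}\sigma\rho^N)\|\Delta\|\ge\tfrac12\kappa^{-C_2}\|\Delta\|,
\]
provided $C\ge2C_2+1$. The least-squares fit is therefore unique. By orthogonal projection,
\[
\|\Theta(H-H_{K,\gamma})\|\le\|r(H_{K,\gamma})\|\lesssim\sigma\rho^N,
\]
which proves 1).

For 2), take $d$ selected samples. It is likely that each of their vectors $z_i$ is at distance at least $\kappa^{-5}\vartheta$ from the span of the others. The matrix with these columns then has an inverse whose rows have norm at most $\kappa^5/\vartheta$. Hence the matrix $Z$ with all the $z_i$ as columns has full row rank, and its pseudoinverse satisfies $\|Z^\dagger\|\lesssim1$. Since $\hat M-M=[w_i]_i\,Z^\dagger$, we obtain $\|\hat M-M\|\lesssim\sigma$. Replacing $M$ by $\hat M$ perturbs $\mathcal L$ by an operator of norm $\lesssim\sigma$. Now \eqref{Linv} and a Neumann series give the claim. $\Box$

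\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold with $n\ge240$. Suppose that $\kappa\ge\max\{\|H^*\|,2(\ell+1)D\}$, and consider designs $(J,N)$ with $JN\le\kappa$, for all of which \eqref{kappa} is assumed. Let $\sigma\le\kappa^{-C}$ for a sufficiently large absolute $C$, and suppose that $\Lambda=\log_\rho(1/\sigma)\ge2\ell+2$.
\begin{enumerate}
\item If $J\le n^2/(30\Lambda)$, then with probability at least $1-\kappa^{-1}$ no Bellman fit and no LSTD solution at $(K^*,1)$ is within $\lambda_{\min}(\bar Q)/2$ of $H^*$.
\item There is a design with $J\le1+12(\ell+1)n^2/\Lambda$ such that, with probability at least $1-\kappa^{-1}$, the least-squares fit has error at most $\sigma^{1/4}\le\lambda_{\min}(\bar Q)/2$ at every admissible pair, including $(K^*,1)$.
\end{enumerate}
Thus, for bounded $\ell$, the least number of records is $\Theta(1+n^2/\Lambda)$.
\end{corollary}

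{\it Proof.}
Since $P_{K^*}\preceq H^*_{xx}$, Lemma~\ref{lem1} gives $K^*\in\mathcal K$. In particular, $(K^*,1)$ is admissible.

In case 1), $\rho^{-n^2/(5J)}\le\sigma^6$, so $\varepsilon\lesssim\sigma$ in \eqref{main}. A matrix within $\lambda_{\min}(\bar Q)/2$ of $H^*\succeq\bar Q$ is positive definite and has norm at most $2\kappa$. If it were a Bellman fit or an LSTD solution, Theorem~\ref{th2} would give $E(H)\le\kappa^{-8}$. This contradicts Lemma~\ref{lem1}.

For 2), take
\[
t=\min\{D,\lfloor\Lambda/(2\ell+2)\rfloor\},\qquad N=(\ell+1)t,\qquad J=\lceil D/t\rceil .
\]
Then $JN\le2(\ell+1)D$ and $J\le1+4(\ell+1)D/\Lambda$, where $D\le3n^2$. Also $\sigma\rho^N\le\sigma^{1/2}$, so Theorem~\ref{th3} gives the stated error. $\Box$

\begin{remark}
The upper bounds concern the evaluation step, uniformly over admissible pairs. They do not include a convergence proof for a particular damping schedule. When $\ell$ grows with $n$, the two bounds of Corollary~\ref{cor} differ by a factor of order $\ell$.
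\end{remark}

\section{Example}\label{s6}
Consider the fully actuated plant
\[
A=\diag(2,0,\dots,0),\qquad B=Q=R=I_n ,
\]
with zero-mean initial states and inputs. Here $\rho=2$, $\ell=1$ and $D=n(2n+1)$. The Riccati equation decouples and gives $P_{K^*}=\diag(2+\sqrt5,1,\dots,1)$, so $\|H^*\|=11+5\sqrt5$. The plant is thus well conditioned uniformly in $n$. For large $n$, the following statements hold with high probability.

{\it One record.} Suppose $\sigma\ge2^{-n^2/30}$. Apply Theorem~\ref{th2} with $\kappa=2^{cn^2}$ and a small absolute $c>0$. For any fixed length $N\le2^{cn^2}$, no Bellman fit or LSTD solution at $(K^*,1)$ is within $1/2$ of $H^*$. Conversely, by Theorem~\ref{th3}, least squares with $N=2D$ attains this accuracy when $\sigma\le n^{-C}2^{-2D}$. The noise tolerance of one record is therefore $2^{-\Theta(n^2)}$.

{\it Polynomially small noise.} Allow at most $n^3$ transitions, take $\kappa=n^3$, and let $\sigma=n^{-a}$ for a sufficiently large fixed $a$. By Corollary~\ref{cor}, $\Theta(n^2/\log n)$ records are necessary and sufficient.

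{\it Identification.} At the same noise level $\sigma=n^{-a}$, Theorem~\ref{th3} shows that one record of $4n$ transitions suffices when $M$ is estimated first.

\section{Conclusion}\label{s7}
We have quantified the cost of collecting off-policy data without a stabilizing gain, for plants with one unstable pole under Gaussian dither and noise. For well-conditioned plants with bounded controllability index and small noise, accurate evaluation by Bellman fits or LSTD takes $\Theta(1+n^2/\log_\rho(1/\sigma))$ records. The lower bound comes from a family of $\mathcal{Q}$-functions that ignore the unstable mode, and it is unaffected by the damping coefficient or the choice of monotone loss.

The results do not conflict with the noise-free analysis of \cite{li}. They do not cover penalized fits, general instrumental variables, methods that combine different transitions, or feedback applied during data collection. Plants with several unstable poles, such as the numerical example of \cite{li}, remain open.

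\appendices
\section{Proof of Lemma~\ref{lem4}}\label{appA}
A Gaussian vector with covariance at least $\vartheta^2I$ has the law of a sum of a Gaussian vector and an independent $\mathcal N(0,\vartheta^2I)$ vector. By conditioning on the first summand, we may assume that the $\xi_l$ are independent with covariance $\vartheta^2I$.

Fix $l$, and condition on all $\xi_{l'}$ with $l'\ne l$. Starting from $U_\nu=\mathbb R^\nu$, construct the following for $j=\nu,\nu-1,\dots,j_0$. The symmetric matrices with range in the $j$-dimensional space $U_j$ form a space of dimension $j(j+1)/2>L-1$. Hence one of them, $W_j$, has norm one and satisfies $\xi_{l'}^TW_j\xi_{l'}=0$ for all $l'\ne l$. Let $f_j\in U_j$ be a unit eigenvector of $W_j$ with eigenvalue $\pm1$, and put $U_{j-1}=U_j\cap f_j^\perp$.

With $t_j=f_j^T\xi_l$, we have
\[
\xi_l^TW_j\xi_l=\pm t_j^2+\beta_j ,
\]
where $\beta_j$ depends only on the projection of $\xi_l$ onto $U_{j-1}$. This projection is independent of $t_j$. Put $\delta=(\vartheta\eta)^2/2$. For any $\beta$, the set $\{t:|t^2-\beta|\le\delta\}$ has length at most $2\sqrt{2\delta}=2\vartheta\eta$. The density of $t_j$ is at most $1/(\vartheta\sqrt{2\pi})$. Thus, given the projection onto $U_{j-1}$, the event $|\xi_l^TW_j\xi_l|\le\delta$ has probability at most $\eta$.

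Reveal the projection onto $U_{j_0-1}$, and then $t_{j_0},\dots,t_\nu$ in this order. All these events occur together with probability at most $\eta^{\nu-j_0+1}$. Otherwise, for some $j$, the matrix $W^{(l)}=W_j/(\xi_l^TW_j\xi_l)$ has norm at most $1/\delta$. Its quadratic form equals one at $\xi_l$ and zero at the other points. Take a union bound over $l$, and set $W=\sum_lp_lW^{(l)}$.

If $L=\nu(\nu+1)/2$, the evaluation map is a surjection between spaces of equal dimension. It is therefore bijective, which gives the last claim. $\Box$

\section{Proof of Lemma~\ref{lem5}}\label{appB}
Put $\delta=\theta/(q\kappa^4)$. Suppose that a unit vector $g$ satisfies $|g^T\omega_i|\le\delta$ on $4q$ samples. Keep $2q$ of them whose times have the same parity. Their vectors $\omega_i$ are disjoint subvectors of the data.

Project these vectors onto $g^\perp$. From the projections, choose a basis of their span with maximal volume. By Cramer's rule, every projection is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner argument of \cite{awerbuch}. The basis has at most $q-1$ elements, and projection moves each vector by at most $\delta$. Hence there are $q-1$ of the kept vectors whose span is within $q\delta$ of each of the other $q+1$.

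Fix a choice of these two groups of samples. By Lemma~\ref{lem3} and the conditioning used in Appendix~\ref{appA}, we may treat their vectors as independent with covariance $\theta^2I$. Given the first group, each vector of the second must lie in a fixed slab of width $2q\delta$. The probability that all of them do so is at most $(q\delta/\theta)^{q+1}=\kappa^{-4(q+1)}$.

There are at most $\kappa^{2q}$ choices of the two groups, so the total probability is at most $\kappa^{-4}$. Outside this event, $\max_{i\in S}|g^T\omega_i|\ge\delta\|g\|$ for all $g$ and all $S$ with $|S|\ge4q$. Since $1/\delta\lesssim\sigma^{-1}$, the lemma follows. $\Box$

\end{document}
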